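# Three Quarters of the Maximin Share with Optional Selling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair allocation with optional selling, every indivisible good is either given to an agent or sold at a known price, and the proceeds may be divided freely. An agent may also use sales when forming her maximin share (MMS). For utilities that are additive in goods and in money, Feige and Gafni proved that $\frac23$-MMS allocations exist for any number of agents, and that $\frac34$-MMS allocations exist for three agents. Under the same assumptions we improve both guarantees, to $\frac34$ for any number of agents and to $\frac45$ for three agents. Given an MMS partition for each agent, our allocations can be computed in polynomial time.

## 1 Introduction and Preliminaries

Heirs who cannot share a painting can sell it and share the money. This option raises what each of them may fairly expect. It also creates a conflict, because the good that one heir plans to sell may be worth far more than its price to another. Feige and Gafni [1] extended the maximin share of Budish [2] to this setting, and showed that two thirds of it can always be guaranteed. Without selling, the ratio $\frac23$ of [3] was surpassed by Ghodsi et al. [4], who obtained $\frac34$. We show that $\frac34$ can also be guaranteed for the more demanding share that allows sales.

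### 1.1 The Fairness Notion

There are $n$ agents and a finite set $\mathcal M$ of goods. Agent $i$ has a nonnegative additive valuation $v_i$, and good $g$ has a price $p(g)\ge0$. An *outcome* consists of a set $S$ of sold goods, a partition $A_1,\dots,A_n$ of $\mathcal M\setminus S$, and payments $P_1,\dots,P_n\ge0$ that sum to $p(S)=\sum_{g\in S}p(g)$. Part $j$ has utility $v_i(A_j)+P_j$ for agent $i$.

**Definition 1 ([1]).** The maximin share of agent $i$ is
$$\mathrm{MMS}_i=\max_{(S,A,P)}\ \min_j\ \bigl(v_i(A_j)+P_j\bigr).$$
A maximizing outcome is an *MMS partition* of $i$. An outcome is a *$\rho$-MMS allocation* if $v_i(A_i)+P_i\ge\rho\cdot\mathrm{MMS}_i$ for all $i$.

### 1.2 Our Results

Both theorems concern the model above, with additive utilities and unrestricted division of the proceeds.

**Theorem 1.** *For every $n$, every instance with optional selling has a $\frac34$-MMS allocation.*

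**Theorem 2.** *For $n=3$, every instance with optional selling has a $\frac45$-MMS allocation.*

Together they strictly improve Theorem 3 of [1] for every $n\ge3$. Both proofs give algorithms that run in polynomial time once an MMS partition of each agent is supplied.

The $\frac23$ guarantee of [1] comes from the lone divider method. Our proof of Theorem 1 uses three other ingredients.

1. **Partial ordering.** Most agents receive turns in a final picking sequence, rather than specific goods. The first turns are kept unassigned, so that an actual good can be sold at any time.
2. **Sales triggered by objections.** The usual reductions, which give away a pair or a triple, can be too costly for an agent who planned to sell. Either the agents who object can all be served at once, or one sale serves two or three agents.
3. **A family of potentials.** Each agent packs her large goods into bins, and holds credit for the goods that she could still sell. We maintain this accounting for several meanings of "large" simultaneously.

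## 2 Related Work

Table 1 compares our results with earlier guarantees.

| | $n=3$ | every $n\ge4$ |
|---|---|---|
| No selling | $\frac{11}{12}$ [7] | $\frac79$ [6] |
| With selling, [1] | $\frac34$ | $\frac23$ |
| With selling, this paper | $\frac45$ | $\frac34$ |

*Table 1. Fractions of the MMS that can always be guaranteed.*

The closest work is [1]. It also shows that with selling, two agents can always receive their full MMS, whereas three agents cannot be guaranteed more than $\frac{11}{12}$ of it. Earlier papers on sellable goods study the welfare of envy-free allocations [15,16].

Without selling, Feige and Grinberg [8] and Lin et al. [9] proved that the optimal ratio tends to $1$ as $n$ grows. Those results concern the share without sales, which can be zero when the share of Definition 1 is positive. In the mixed-goods model [14], the divisible goods are fixed in advance. Under subjective divisibility [13], agents disagree about which goods can be divided, and no ratio above $\frac23$ can be guaranteed. Theorem 1 shows that optional selling does not have this barrier.

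We build on several known ideas.

- Replacing goods by turns in a picking sequence is the ordering reduction of [10,11].
- The bundles $\{k,k+1\}$ and $\{2k-1,2k,2k+1\}$, and bag filling, are standard; see Garg and Taki [5].
- Huang and Zhou [6] choose acceptable bundles as far down the order as possible. They analyze this through private witness partitions with solid and fluid items. Our Rule 4 and our certificates follow these ideas.
- Our Rule 2 is the preliminary phase of [1].
- Serving two agents with three goods, while minimizing the part used of the divided good, appears in Feige's algorithm for subjective divisibility [12]. Our two-agent sale is an analogue of that step.

## 3 Overview of Proofs

### 3.1 Weights and Ranks

Agents whose MMS is zero can be dropped, with the other agents merging parts of their partitions. So assume that each agent $i$ has a target $\mu_i>0$ (her original MMS) and an outcome whose $n$ parts are each worth at least $\mu_i$ to her. Let $S_i$ be the set sold in that outcome. Define *weights* by
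$$w_i(g)=\frac{p(g)}{\mu_i}\quad\text{for } g\in S_i,\qquad w_i(g)=\frac{v_i(g)}{\max\{\mu_i,v_i(A_j)\}}\quad\text{for } g\in A_j .$$
Then $w_i(\mathcal M)\ge n$, and the goods outside $S_i$ fit into $n$ bins of capacity $1$. An agent who receives a good of $S_i$ sells it and keeps the money. Her utility from any good $g$ is thus at least $\mu_iw_i(g)$.

When one agent is under discussion, we omit her index and measure money in units of her $\mu$. We write $y^+=\max\{y,0\}$. We pad the instance with infinitely many dummy goods of weight and price zero. Each agent orders the goods by decreasing weight, with ties broken in a fixed way.

The algorithm maintains a set $R$ of goods, a pool $P$ of money, and $k$ *active* agents who have not been served. Initially $R$ contains all goods, $P=0$ and $k=n$. Served agents may hold *ranks*, which are positive integers. At the end we go through the ranks in increasing order, and the holder of each rank picks her first unpicked good of $R$. Rank $r$ therefore yields at least her $r$-th largest weight in $R$. Anything left over is distributed arbitrarily.

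*Position* $t$ means the $t$-th smallest unassigned rank. Each active agent has a list $a_1\ge a_2\ge\cdots$ of weights that the positions guarantee her. Initially this is her sorted list of weights. Ranks $1,\dots,k$ will always be unassigned, and the first $k$ entries will be exactly the weights of her first $k$ goods in $R$. We use two operations. Each decreases $k$ by one and preserves these properties.

- A **hand-out** assigns a finite set of positions, all at least $k$. They are deleted from all lists.
- A **withdrawal** removes a good $g$ from $R$, cancels rank $k$, and lowers every larger rank by one. Each agent deletes the position of $g$ from her list if it is among her first $k$, and deletes position $k$ otherwise.

A withdrawal breaks no guarantee, because the $(r-1)$-th largest weight in $R\setminus\{g\}$ is at least the $r$-th largest in $R$.

### 3.2 A $\frac34$-MMS Algorithm for General $n$

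An agent *accepts* a set $T$ of positions if $a(T)=\sum_{t\in T}a_t\ge\frac34$. Her *need* for $T$ is the money that would complete it, namely $(\frac34-a(T))^+$ in her units. Let $p^*$ be the highest price in $R$, and let $b=p^*/\mu$.

Without selling, giving away $\{k,k+1\}$ does not lower anyone's share. With selling it can. If two agents share three goods of value and price $\frac23$, then each has MMS $1$, but giving away two goods leaves only $\frac23$. The remedy is to sell one good and top up the other two.

To **hold a sale** for disjoint sets $T_1,\dots,T_s$, we assign them to distinct active agents so that the total need, in actual money, is minimum. We then withdraw and sell a good of price $p^*$, pay the needs, and put the rest in the pool. We will prove that $p^*$ always suffices.

The algorithm works in rounds. If $k=1$, the last agent takes all positions and the pool. If $k\ge2$, we use the first applicable rule below. Positions are numbered as at the start of the round, and only active agents take part.

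1. **Pair.** If someone accepts $\{k,k+1\}$, run Resolve with $H_1=\{k\}$, $H_2=\{k-1\}$ and $t_j=k+j$.
2. **Single good.** If someone has $b\ge\frac34$, withdraw and sell a good of price $p^*$. Serve the agent of smallest $\mu$ by paying her $\frac34\mu$, and pool the rest. Otherwise, if someone has $a_1\ge\frac34$, withdraw her first good and give it to her.
3. **Triple.** If someone accepts $\{2k-1,2k,2k+1\}$, run Resolve with $H_1=\{2k-1,2k\}$, $H_2=\{2k-3,2k-2\}$ and $t_j=2k+j$.
4. **Sliding triple.** If someone accepts $\{\ell,\ell+1,2k+1\}$ for some $k\le\ell\le2k-2$, take the largest such $\ell$. Give that set to an agent who accepts it.
5. **Filling.** Start with $\{k,k+1\}$. Add positions $2k+1,2k+2,\dots$ while they have positive value for someone, and then add pool money continuously. If the bag reaches $\frac34$ for some agent, stop at the first such moment and give it to her.
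6. **No filler.** If at most one agent values $G=\{k,k+1,k+2\}$ above $1$, give $G$ to her, or to any agent if there is none. Otherwise hold a sale for $\{k,k+1\}$ and $\{k+2,k+3\}$.

*Stage II* begins with the first round in which neither Rule 1 nor Rule 2 applies. Earlier rounds form *Stage I*. Throughout Stage II, all active agents have $a_1<\frac34$ and $b<\frac34$, so Rule 2 never applies again.

It remains to define Resolve. If $b\le\frac14$, let $\kappa=\frac14$. Otherwise let $\kappa=\min\{b,\frac12\}$ in Stage I and $\kappa=\frac38$ in Stage II. Write
$$[y]=\max\{\tfrac14,\min\{y,\kappa\}\}.$$
An agent *objects to* $j\in\{1,2\}$ if
$$[a_{t_{j+1}}]>\tfrac14\quad\text{and}\quad a(H_j)+[a_{t_{j+1}}]>1 .$$
She is *heavy* if $a_{k+1}>\frac12$ and $b>\frac12$. This cannot happen in Rule 3. Let $O$ be the set of agents who are heavy or object to $1$.

**Resolve** uses the first applicable case.

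- **(a)** If $|O|\le1$, give $H_1\cup\{t_1\}$ to an agent who accepts it, choosing the member of $O$ if there is one.
- **(b)** If some agent is heavy, hold a sale for $H_1$ and $\{t_1\}$.
- **(c)** If $|O|=2$ and nobody outside $O$ objects to $2$, give $H_1\cup\{t_1\}$ and $H_2\cup\{t_2\}$ to the two members of $O$.
- **(d)** Otherwise hold a sale for $H_1$, $H_2$ and $\{t_1,t_2\}$.

Each set $H_j\cup\{t_j\}$ that is used counts as one hand-out, even if it is split between agents. The positions used in Rule 6 count as one hand-out. Thus a round that serves $s$ agents performs $s$ operations.

The analysis shows that, in an amortized sense, a remaining agent loses at most $1$ per agent served. She has $\frac14$ to spare, because the last agent needs only $\frac34$. This reserve lets objections refer to $t_{j+1}$ rather than $t_j$, since the resulting errors telescope. In return, an objection certifies that both $t_1$ and $t_2$ are valuable, which makes sale (d) affordable. The full proof is in Appendix A.

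### 3.3 A $\frac45$-MMS Algorithm for $n=3$ Agents

If two agents each have four goods of weight above $\frac35$, one sale serves everybody. If one good or its price satisfies an agent, we serve her and handle the remaining two. If some agent can form three acceptable bundles without splitting any proceeds, we use her as a lone divider. In the remaining case, the highest price exceeds $\frac3{10}$ of every agent's share. We sell that good and use the money to limit the waste in bag filling. The full proof is in Appendix B.

## 4 Discussion

For three agents, the optimal ratio with selling now lies in $[\frac45,\frac{11}{12}]$. We do not claim that either of our ratios is optimal, and our allocations carry no envy guarantee. It remains open whether the ratio with selling tends to $1$ as $n$ grows, as it does without selling [8,9].

**LLM Usage Disclosure.** This paper was written by an AI model. Its proofs have not been machine-checked.

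## Appendix A. Full Proof of the $\frac34$-MMS Guarantee

### A.1 Resolve Can Be Carried Out

In a call to Resolve, write $h_j=a(H_j)$, so $h_2\ge h_1$. Let $\sigma_j$ be an agent's need for $H_j$, and let $\pi$ be her need for $\{t_1,t_2\}$. Every member of $O$ accepts $H_1\cup\{t_1\}$, and an objector to $1$ also accepts $H_2\cup\{t_2\}$. So cases (a) and (c) are well defined.

Suppose that an agent objects to $j$, and put $c=[a_{t_{j+1}}]$. Then $b>\frac14$, $\sigma_j\le c-\frac14$ and $\pi\le(\frac34-2c)^+$. Moreover, $c>\frac38$ implies $c\le\min\{b,\frac12\}$. Hence
$$2\sigma_j+\pi\le\max\{\tfrac14,\,2c-\tfrac12\}\le b. \tag{1}$$

**Lemma 1.** *In sales (b) and (d), the total payment is at most $p^*$. For an agent who stays active, let $q$ be the total payment in her units.*

1. *In any sale, the payment attached to each set is at most her need for that set.*
2. *In (b), $q\le\sigma_1+\frac b2$. In (d), $q\le\sigma_2+\pi+\frac b2$.*

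*Proof.* In (b), a heavy agent needs at most $p^*/2$ for $\{t_1\}$. Any other member of $O$ needs at most $p^*/2$ for $H_1$, either because she is heavy or by (1).

In (d), there are two objectors to $1$ and a third agent who objects to $1$ or $2$. For each of them, consider her need, in actual money, for the corresponding $H_j$. Give $\{t_1,t_2\}$ to the agent for whom this need is largest. Give $H_1$ to a remaining objector to $1$, and $H_2$ to the other agent. By (1), applied to the recipient of $\{t_1,t_2\}$, the total is at most $p^*$.

Part 1 holds because our agent could otherwise replace a recipient and lower the total. It implies part 2 if she is heavy in (b), or objects to $1$ in (d). Otherwise we compare with another assignment. In (b), give her $H_1$, and give $\{t_1\}$ to a heavy agent. In (d), give her $H_2$, keep the recipient of $\{t_1,t_2\}$, and give $H_1$ to a different agent who objects to $1$. ∎

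### A.2 The Invariant

An agent is *safe* if she accepts $k$ disjoint pairs of positions. We may take these pairs to partition $\{1,\dots,2k\}$.

**Lemma 2.** *A safe agent accepts $\{k,k+1\}$. She stays safe after a withdrawal, and after a hand-out of $\{k,k+1\}$ or of $\{2k-1,2k,2k+1\}$.*

*Proof.* Some pair avoids the first $k-1$ positions, which gives the first claim. A withdrawal destroys at most one pair. For the hand-out of $\{k,k+1\}$, some pair lies within the first $k+1$ positions, and its members can replace $k$ and $k+1$. For the triple, if $2k-1$ and $2k$ lie in different pairs, join their partners. ∎

While a safe agent is active, only Rule 1 is used, so she remains safe. Within any round, all operations after the first are of the kinds in Lemma 2. So an agent who is not safe at the end of a round is not safe at any moment of it. By considering the pairs $\{t,k+t\}$, we see that she satisfies
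$$a_k+a_{2k}<\tfrac34 \tag{2}$$
at every such moment, for the current list and the current $k$. Note also that the current value of $a_k$ never decreases.

An agent who is not safe is *sparse* from the first round that starts with $a_{k+1}\le\frac14$ onward. Until then she is *regular*. Define
$$W=\sum_ta_t+P,\qquad \Psi=\sum_{t\le k}a_t+\sum_{t>k}\min\{a_t,\tfrac14\}+P .$$
We track $\Psi$ for sparse agents. Regular agents need a finer potential.

In Stage I, an agent's *cash goods* are the goods of $S_i\cap R$ of weight above $\frac12$. In Stage II she has none. A position $t\le k$ is *locked* if its good is a cash good. No operation locks a surviving position that was unlocked.

**Definition 2.** For $\theta\ge\frac14$, a *$\theta$-certificate* consists of numbers $0\le x_t\le a_t$ and $k$ bins. Position $t$ is *solid* if $x_t>\theta$, and *loose* otherwise. Locked positions must be loose. The solid positions are partitioned among the bins, and each bin has $x$-sum at most $1$.

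Let $V_\theta$ be the maximum of $\sum_tx_t$ over all $\theta$-certificates. It is nondecreasing in $\theta$. Define the *credit* by
$$C_\theta=\begin{cases}\sum_{g\in S_i\cap R}(w(g)-\theta)^+&\text{in Stage I},\\[2pt] \sum_{g\in S_i\cap R}(\min\{w(g),\frac12\}-\frac14)^+&\text{in Stage II, if }\theta=\frac14,\\[2pt] 0&\text{in Stage II, if }\theta>\frac14,\end{cases}$$
and let $\Phi_\theta=V_\theta+C_\theta+P$.

Call an agent *dense* if $a_{2k}>\frac14$. The *relevant* thresholds are as follows.

- In Stage I, all $\theta$ with $\frac14\le\theta\le\max\{\frac14,b\}$ are relevant.
- In Stage II, $\theta=\frac14$ is relevant. If $b>\frac14$, so is $\theta^*$, which is $\frac12$ for a dense agent and $\frac38$ otherwise.

The largest relevant threshold has zero credit, so for it $W\ge\Phi_\theta$.

Call an agent *high* if $a_k>\frac12$, and *low* otherwise. Put
$$\delta_{\rm high}=\tfrac12-[a_{k+1}],\qquad \delta_{\rm low}=\begin{cases}\frac38-[a_{2k+1}]&\text{for }\theta=\theta^*\text{ in Stage II},\\ 0&\text{otherwise.}\end{cases}$$
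We always have $0\le\delta_{\rm low}\le\delta_{\rm high}\le\frac14$ and $\delta_{\rm low}\le\frac18$.

**Proposition 1.** *At the start of each round, every sparse agent has $\Psi\ge k-\frac14$. Every regular agent has, for all relevant $\theta$,*
$$\Phi_\theta\ge k-\delta, \tag{3}$$
*where $\delta=\delta_{\rm high}$ if she is high and $\delta=\delta_{\rm low}$ if she is low.*

We prove this by induction on the rounds. Initially, take $x=w$ outside $S_i$ and $x=\min\{w,\theta\}$ on $S_i$, with bins given by the agent's partition. This shows $\Phi_\theta\ge n$.

We will show that an agent who starts a round regular, and ends it active and not safe, satisfies (3) at its end. If she then becomes sparse, she has $\Psi=W\ge k-\frac14$, as required. The same applies to an agent who is sparse from the beginning.

### A.3 Updating Certificates

The *cost* of an operation is the decrease in $\sum_tx_t+C_\theta$ when we update a certificate. We always assume that $x$ is nonincreasing on the unlocked positions. This can be arranged by permuting the values together with their places in the bins.

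A bin has at most three solids. Its *excess* is the sum of $x_t-\theta$ over its solids. The excess is at most $\frac14$ with three solids, and at most $\frac12$ with two.

A *bottom bin* is a bin with no solid among the first $k-1$ positions. At least one exists. If its solids are $u<v<z$ (some may be absent), then
$$x_u\le a_k,\qquad x_v\le a_{k+1},\qquad x_z\le\min\{a_{k+2},\tfrac13\}.$$

**Lemma 3.** *Let $D$ be a set of positions and $B$ a bin. Match some solids $e$ of $B$ to distinct positions $d\in D$, allowing $d=e$. We can delete $D$ and remove $B$ while decreasing $\sum_t x_t$ by at most*
$$\sum_{\text{matched }(e,d)}\max\{x_e,x_d\}+\sum_{\text{unmatched }d}x_d+\sum_{\text{unmatched }e}(x_e-\theta).$$

*Proof.* First lower the unmatched solids of $B$ to $\theta$. The arcs $e\to d$ form cycles and paths. Every position on a cycle is deleted, and is charged to its outgoing arc.

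On a path, only the first position $e$ survives. The last position $d$ is now loose or lies in another bin. Give $e$ the place of $d$ and the value $\min\{x_e,x_d\}$. The loss is at most the sum of the values on the path, omitting one position of smallest value. Charge each other position to its adjacent arc in the direction of the omitted one. ∎

We refer to this update as *closing* $B$.

**Lemma 4 (Pairs).** *Let $\eta=(\min\{a_{k+2},\frac13\}-\frac14)^+\le\frac1{12}$. Each of the following bounds can be achieved for the cost of handing out $\{k,k+1\}$.*

1. *$a_k+a_{k+1}+\eta$. If no bin has three solids, then $\eta$ can be omitted, and no such bin is created.*
2. *$\max\{1,\ a_k+a_{k+1}\}$.*
3. *$\max\{1,\ a_k+\min\{a_{k+1},\theta\}\}$, provided that no position is locked.*

*Proof.* For part 1, close a bottom bin, matching $u$ to $k$ and $v$ to $k+1$.

For parts 2 and 3, first suppose that $k+1$ is loose. Then at most $k-1$ solids survive, and each can have its own bin. The cost is at most $a_k+\min\{a_{k+1},\theta\}$. From now on, let $k+1$ be solid.

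If nothing is locked, the first $k+1$ positions are solid, so two of them share a bin. Close it, matching these two in order to $k$ and $k+1$. The cost is at most the bin's sum, which proves part 3.

For part 2, suppose that $k$ is loose. Close the bin of $k+1$, matching $k+1$ to itself and another solid of that bin, if any, to $k$. The cost is at most $1$ if there is another solid, and at most $x_k+x_{k+1}$ otherwise.

Suppose instead that $k$ is solid. Close its bin, matching $k$ to itself and the largest other solid $y$, if any, to $k+1$. If $x_y\ge x_{k+1}$, the cost is at most $1$. Otherwise it is at most $x_k+x_{k+1}$, plus $x_z-\theta$ if there is a third solid $z$. In that event $x_{k+1}\le x_k\le1-2x_z$, so the cost is at most $2-3x_z-\theta\le1$. ∎

**Lemma 5 (Triples).** *In Stage II, suppose that the agent is not safe and $\min\{\theta,a_{2k+1}\}\le\frac14$. Then handing out $\{2k-1,2k,2k+1\}$ costs at most $1$.*

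*Proof.* If $2k+1$ is solid, some bin contains three of the first $2k+1$ positions. Close it, matching them in order to the deleted positions.

Otherwise $x_{2k+1}\le\frac14$, and all solids lie among the first $2k$ positions. If a bin has three solids, close it, matching the first two to $2k-1$ and $2k$. This costs at most $(1-\theta)+\frac14\le1$.

If no bin has three solids, extend the bins by loose positions to a partition of $\{1,\dots,2k\}$ into pairs. Some pair $u<v$ is unacceptable, since the agent is not safe. Close its bin, matching $u$ to $2k-1$ and $v$ to $2k$ whenever they are solid. As $x_u\ge x_{2k-1}$ and $x_v\ge x_{2k}$, the cost is at most $x_u+x_v+\frac14<1$. ∎

**Lemma 6 (Withdrawals).** *Suppose that $a_k<\frac34$. The cost $\lambda$ of withdrawing $g$, not counting any proceeds, can be bounded as follows.*

1. *If $g$ is not a cash good, then $\lambda\le1$.*
2. *In Stage II, $\lambda\le\frac34$ for $\theta>\frac14$, and $\lambda\le\frac34+(b-\frac14)^+$ for $\theta=\frac14$.*
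3. *If $g$ is a cash good among the first $k$ positions, then $\lambda$ is at most $w(g)$ plus the excess of a bin of our choice.*
4. *If $g$ is any other cash good, then $\lambda\le w(g)+\frac12$.*

*Proof.* Let $d\le k$ be the deleted position. If it is solid, close its bin, matching $d$ to itself. If it is loose, close a bottom bin, matching its first solid, if any, to $d$. The sum $\sum_t x_t$ drops by at most $1-\theta$ if the closed bin has two or more solids, and by at most $a_d$ otherwise. So it drops by at most $\max\{\frac34,a_d\}$, where $a_d$ is $w(g)$ or $a_k$.

If $g\notin S_i$, then $a_d\le1$ and no credit is lost. If $g\in S_i$ is not a cash good, then $a_d<\frac34$ and at most $\frac14$ of credit is lost. This proves part 1. In parts 2 and 4 we also have $a_d<\frac34$, and the bounds follow from the definition of credit.

In part 3, position $d$ is locked. Hence $x_d$ and the credit of $g$ sum to at most $w(g)$. Close the chosen bin with an empty matching. ∎

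### A.4 Regular Agents

Fix an agent who is regular at the start of a round, and active and not safe at its end. Let $s$ be the number of agents served in the round.

Throughout the round we keep $b$, $\kappa$ and $\theta$ at their starting values. A decrease in $b$ only weakens (3). A change of $\theta^*$ from $\frac38$ to $\frac12$ cannot decrease the potential. The opposite change can occur only in Rule 6, because every other operation deletes at most two of the first $2k$ positions, and so keeps a dense agent dense.

#### Rule 1

Let $L_j$ be the cost of the $j$-th hand-out. The decrease in $\Phi_\theta$ is at most $\sum_j L_j$ without a sale. With a sale it is at most
$$(\lambda-b)+q+\sum_jL_j,\qquad\text{where } q\le b. \tag{4}$$
By (2), $h_j<\frac34$ for every hand-out performed, so $\sigma_j=\frac34-h_j$.

If the agent ends the round high, we use $\delta_{\rm high}$ from its start. This is allowed because $\delta_{\rm low}\le\delta_{\rm high}$. The $j$-th hand-out increases $\delta_{\rm high}$ by $[a_{k+j}]-[a_{k+j+1}]\ge0$, and the withdrawal leaves it unchanged.

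**Case A: a cash good $g$ of the agent is sold.** We are in Stage I, and $w(g)=b>\frac12$. It suffices to bound (4) by $s$. In sale (d) nobody is heavy, so there $a_{k+1}\le\frac12$.

*Suppose that $g$ is among her first $k-s+1$ positions.* The same entries are deleted if we account for the withdrawal first. For the withdrawal, close a bin with three solids if there is one, and a bottom bin otherwise. Then apply Lemma 4(1) to the hand-outs. The excess of the closed bin and the $\eta$ terms total at most $\max\{\frac14+\frac2{12},\frac12\}=\frac12$. By Lemmas 6(3) and 1(1), expression (4) is at most
$$\tfrac12+\sum_T\max\{\tfrac34,a(T)\},$$
where $T$ ranges over the sets of the sale. This is $2$ in (b), and at most $\frac12+\frac34+\frac34+1=3$ in (d).

*Suppose that it is not.* Then $h_{s-1}\ge b$, so $\sigma_{s-1}+\frac b2\le\frac12$. Lemma 6(4) gives $\lambda-b\le\frac12$. It remains to show that $q+\sum_j L_j\le s-\frac12$.

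Consider (b). If $a_k+a_{k+1}\ge1$, then Lemmas 4(2) and 1(1) give $q+L_1\le\frac32$. Otherwise $L_1\le1$, and $q\le\frac12$ by Lemma 1(2).

Consider (d). If $\pi>0$, then Lemmas 4(1) and 1(1) give $q+L_1+L_2\le\frac94+\frac2{12}<\frac52$. So let $\pi=0$, and use Lemma 4(2). If $L_1,L_2\le1$, then $q\le\frac12$ by Lemma 1(2), and we are done. Otherwise we have
$$q+L_1+L_2\le\tfrac32+(L_1-h_1)+(L_2-h_2),\qquad L_j-h_j\le\max\{1-h_j,\,a_{k+j}\}.$$
If $h_1\ge\frac12$, both differences are at most $\frac12$. If $h_1<\frac12$, then $L_1\le1<L_2$. The differences are then at most $1-h_1$ and $a_{k+2}\le h_1$. Either way they sum to at most $1$.

**Case B: no cash good of the agent is sold.** If there is a sale, then $\lambda\le1$.

*Suppose that she ends the round low.* Then she is low throughout, and every $L_j\le1$ by Lemma 4(2). This suffices unless $\theta=\theta^*$ in Stage II. There the hand-outs leave the current $a_{2k+1}$ unchanged. A withdrawal decreases $\delta_{\rm low}$ by at most $\frac18$, which is covered because $\lambda\le\frac34$.

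*Suppose that she ends the round high.* If she is heavy at its start, the round is sale (b). Then $q+L_1\le\frac32$ and $\lambda-b\le\frac12$, as required. So assume that she is not heavy. We claim that we can achieve
$$L_j\le\max\{1,\ h_j+[a_{k+j}]\}.$$
In Stage I with $b>\frac12$, we have $a_{k+1}\le\frac12=\kappa$, and Lemma 4(2) applies. In all other cases nothing is locked and $\theta\le\kappa$, so Lemma 4(3) applies. Here $\theta^*=\frac12$ is excluded, since an agent who is dense and high is safe.

Let $K_j=L_j-([a_{k+j}]-[a_{k+j+1}])$ be the cost net of the increase in $\delta_{\rm high}$. Then
$$K_j\le\max\{1,\ h_j+[a_{k+j+1}]\},$$
so $K_j\le1$ unless she objects to $j$. If all $K_j\le1$, we are done. This covers (a) and (c). It also covers $\theta=\frac14$ in Stage II, where Lemma 4(3) gives $L_j\le1$.

Otherwise there is a sale, and $K_j>1$ for some $j$. She objects to $j$, so $b>\frac14$ and $a_{k+2}>\frac14$. By Lemma 6 and the definition of $\kappa$,
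$$\sigma_j+K_j\le\tfrac34+\kappa,\qquad \kappa\le\tfrac14+\tfrac b2,\qquad \lambda-b\le1-\kappa .$$
We must show that $E=(\lambda-b)+q+\sum K_j$ is at most $s$. In (b), Lemma 1(2) gives
$$E\le(1-b)+\tfrac b2+\tfrac34+\kappa\le2 .$$
In (d), let $j'$ be the other index. There are three possibilities.

- **$\pi>0$.** Take the cheaper of the available updates at each hand-out. Lemma 4(1) then also gives $K_{j'}\le h_{j'}+a_{k+1}+a_{k+2}-\frac14$. So $\sigma_{j'}+\pi+K_{j'}\le\frac54$, and $E\le(1-\kappa)+(\frac34+\kappa)+\frac54=3$.
- **$\pi=0$ and $K_{j'}>1$.** Then $E\le(1-\kappa)+2(\frac34+\kappa)\le3$.
- **$\pi=0$ and $K_{j'}\le1$.** Here $q\le\sigma_j+\frac b2$. For $j=2$ this is Lemma 1(2). For $j=1$ it follows from $\sigma_2\le\sigma_1\le\frac b2$, by (1). Hence $E\le(1-b)+\frac b2+(\frac34+\kappa)+1\le3$.

#### Rule 2 and the start of Stage II

In all remaining cases Rule 1 does not apply. Since the agent is regular, at the start of the round she has
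$$a_k+a_{k+1}<\tfrac34,\qquad \tfrac14<a_{k+1}<\tfrac38,\qquad a_k<\tfrac12. \tag{5}$$
So she is low, and every bottom bin has excess at most $\frac14$. We will preserve (3) with $\delta_{\rm low}$, which suffices even if she becomes high.

Consider Rule 2. If the withdrawn good $g$ is not a cash good, then $\lambda\le1$ and the pool does not shrink. Otherwise $w(g)>\frac12>a_k$, and Lemma 6(3) gives $\lambda\le w(g)+\frac14$. If $g$ is given away, then $w(g)\le b<\frac34$. If it is sold, then the pool gains at least $w(g)-\frac34$. In all cases $\Phi_\theta$ drops by at most $1$.

When Stage II begins, we must establish (3) for the new potentials. Start with an optimal Stage I certificate for $\theta=\frac14$. If there are $r$ cash goods, they occupy loose positions among the first $k-1$. So there are at least $r$ bottom bins.

For each cash good $g$, empty one of these bins by lowering its solids to $\frac14$. Put $g$ alone in it, with value $w(g)<\frac34$. This gains at least $w(g)-\frac14$, loses at most $\frac14$ of excess, and gives up $w(g)-\frac12$ of credit. So $\Phi_{1/4}\ge k$ still holds.

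For $\theta^*$, give each of the first $k$ positions its own bin if it needs one. As $a_{k+1}<\frac38$, we get $\Phi_{\theta^*}=W\ge k$.

#### Rule 3

Let $\theta=\frac14$ or $\theta=\theta^*=\frac38$. Lemma 5 applies to each hand-out, and the hand-outs do not change $\delta_{\rm low}$. By Lemma 6, a withdrawal costs at most $1$, including any decrease in $\delta_{\rm low}$.

Now let $\theta=\theta^*=\frac12$. The agent stays dense, so she stays low by (2). Hence $\Phi_{1/2}=W$ throughout. If $H_2$ is used, then $k\ge3$, since she remains active. So all positions involved are at least $k$, and (5) gives $h_j<\frac34$ and $a_{t_j}<\frac38$. The $j$-th hand-out decreases $W+\delta_{\rm low}$ by
$$h_j+a_{t_j}-[a_{t_j}]+[a_{t_{j+1}}]\le h_j+[a_{t_{j+1}}].$$
In (a) and (c) she does not object, so this is at most $1$.

In (d), each of the three sets is worth at most $\frac34$ to her together with its payment. The withdrawal deletes an entry below $\frac34$ and yields $b>\frac14$. So $W+\delta_{\rm low}$ drops by at most $\frac94+\frac12+\frac18<3$.

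#### Rules 4 and 5

Since Rule 3 does not apply, $f=a_{2k+1}<\frac14$. The corresponding entry stays below $\frac14$ after the round, so $\delta_{\rm low}$ is unchanged.

In Rule 4, close a bottom bin, matching $u$ to $\ell$ and $v$ to $\ell+1$.

- If it has at most two solids, the cost is at most $a_k+a_{k+1}+f<1$.
- If it has three solids and $v\le\ell+1$, the cost is at most $(1-\theta)+f<1$.
- If it has three solids and $v\ge\ell+2$, the cost is at most $a_k+(a_{\ell+1}+a_{\ell+2}+f)-\frac14$. The term in parentheses is below $\frac34$, by the maximality of $\ell$ or because Rule 3 does not apply. By (5), the cost is below $1$.

In Rule 5, Lemma 4(1) shows that $\Phi_\theta$ drops by at most the value of the bag plus $\eta$. The bag is worth at most $\frac34+f$. Put $Y=a_k+a_{k+1}$. If $Y\le\frac12$, then $\eta=0$. Otherwise $\eta\le\frac Y2-\frac14$, and $f<\frac34-Y$ because Rule 4 does not apply. In both cases $f+\eta<\frac14$, so the drop is below $1$.

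#### Rule 6

**Lemma 7.** *Suppose that Proposition 1 holds at the start of a round in which Rules 1–5 do not apply. Then every active agent is regular, and has $a_{k+3}>\frac14$ and $b>\frac14$. Moreover, $k\ge3$.*

*Proof.* No agent is safe, since Rule 1 does not apply. For each agent, positions $k$ and $k+1$, all positions beyond $2k$, and the pool are together worth less than $\frac34$. The other positions form the $k-1$ pairs $\{k+1-j,k+j\}$ with $2\le j\le k$. All entries are below $\frac34$. A sparse agent would therefore have $\Psi<\frac34+(k-1)$, a contradiction.

So the agent is regular, and (3) and (5) give $W\ge k-\frac18$. The $k-1$ pairs thus total more than $k-1+\frac18$. Each is worth less than $\frac34+\frac38=\frac98$. Hence some pair with $j\ge3$ is worth more than $1$. This gives $k\ge3$ and $a_{k+3}>\frac14$.

Suppose that $b\le\frac14$, so that there is no credit. Delete $\{k,k+1\}$, the positions beyond $2k$, and the pool. By Lemma 4(1), $\Phi_{1/4}$ drops by less than $\frac34+\frac1{12}$. Now delete the $k-1$ pairs in order. Each costs at most $1$ by Lemma 4(3), and nothing remains. So $\Phi_{1/4}<k$, contradicting (3). ∎

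By the lemma, every agent accepts $G$. If an agent has $a(G)>1$, her needs for $\{k,k+1\}$ and $\{k+2,k+3\}$ sum to $\frac32-a(G)-a_{k+3}<\frac14<b$. Given two such agents, the two ways of assigning the pairs to them cost at most $2p^*$ together. One of them is affordable, so Rule 6 can be carried out.

For our fixed agent, close a bottom bin, matching its solids in order to $k,k+1,k+2$. The hand-out costs at most the value of the deleted positions. Without a sale, this is $a(G)\le1$. With a sale, each pair is worth at most $\frac34$ together with its payment, and $\lambda-b\le\frac12$ by Lemma 6(2). So the drop is at most $2$.

The round does not increase the current $a_{2k+1}$, so $\delta_{\rm low}$ does not decrease. Afterwards the current $a_{k+1}$ is still below $\frac38$. Hence $\Phi_{3/8}=\Phi_{1/2}=W$, and a change of $\theta^*$ is harmless.

### A.5 Sparse Agents and Conclusion

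Let a sparse agent be active and not safe at the end of a round. By Lemma 7, the round does not use Rule 6. We show that $\Psi$ drops by at most the number of agents served.

A hand-out of $\{k,k+1\}$ loses at most $a_k+\frac14\le1$. The bag of Rule 5 is worth at most $\frac34+a_{2k+1}<1$. A hand-out of $\{\ell,\ell+1,2k+1\}$ loses at most
$$\max\{a_k,\tfrac14\}+\min\{a_{\ell+1},\tfrac14\}+\tfrac14 .$$
This includes the truncation of position $k$ if it survives. The expression is at most $1$ because $a_k+a_{\ell+1}<\frac34$. That inequality is (2) in Rule 3, and holds in Rule 4 because Rule 1 does not apply.

A withdrawal loses the deleted entry, and a sale does not shrink the pool. So we are done unless this entry exceeds $1$. In that case it belongs to a good of $S_i$ of weight $b$, sold in Rule 1 or Rule 2, and the proceeds exactly replace it. The remaining loss is at most $\frac34$ per agent served. In Rule 2, this holds because the recipient has the smallest $\mu$. In Rule 1, it follows from Lemma 1(1), since each set of the sale contributes less than $\frac34$ to $\Psi$. This completes the proof of Proposition 1.

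*Proof of Theorem 1.* Every round can be carried out, and gives each agent it serves at least $\frac34$ in her units. If a single agent remains, she is safe or has $W\ge1-\frac14$, so she too receives at least $\frac34$.

There are at most $n$ rounds. A round tests polynomially many sets of positions and assignments of at most three agents. Certificates appear only in the analysis. So the algorithm runs in polynomial time, given the partitions. ∎

## Appendix B. Achieving $\frac45$-MMS with $n=3$

In this appendix, *acceptable* means worth at least $\frac45$, and needs refer to this threshold. The list $a_1\ge a_2\ge\cdots$ is an agent's initial list. Its sum is at least $3$. A *top sale* sells a good of price $p^*$ in place of the first turn of the picking sequence. The holder of rank $t\ge2$ is still guaranteed $a_t$.

We use two facts.

- **(F1)** If an agent's first $t$ goods do not fit into three bins of capacity $1$, then one of them lies in $S_i$. Hence $b\ge a_t$.
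- **(F2)** Consider money and goods of total value at least $\frac{11}5$, where all weights are at most $1$ and at most two exceed $\frac35$. Then they can be split into two acceptable parts.

To see (F2), start a bag with the largest good, and set the second largest aside. Add the other goods one at a time, and then money continuously, until the bag is acceptable. It is then worth at most $\frac75$.

Call an agent *crowded* if $a_4>\frac35$. In each case below, we assume that the earlier cases do not apply.

**Case 1: two agents are crowded.** By (F1), both have $b>\frac35$. Make a top sale and give them ranks $3$ and $4$. Each needs less than $p^*/3$. The third agent receives all other ranks from $2$ onward, and at least $b/3$ in money.

- If $a_1>1$, then $b\ge a_1$, and she gets at least $\frac{3-a_1}3+\frac b3\ge1$.
- If $a_1\le1$ and $a_3+a_4\le\frac65$, she gets at least $\frac45$.
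- If $a_3+a_4>\frac65$, then $b\ge a_4$, and she gets at least $a_3+\frac{a_4}3\ge\frac23(a_3+a_4)>\frac45$.

**Case 2: Rule 2 applies with $\frac45$ in place of $\frac34$.** Apply it, and let $g$ be the removed good. In this case we work with actual goods. Let $\mu_{\min}$ be the smallest of the three targets. A remaining agent with $g\notin S_i$ still has two parts of her partition. An agent with $g\in S_i$ loses only
$$\xi_i=\min\{p(g),\tfrac45\mu_{\min}\}/\mu_i\le\tfrac45$$
of her total, counting the leftover money.

Suppose that each remaining agent can divide what is left into two acceptable parts, with sales allowed. By Theorem 1 of [1], every two-agent instance with additive valuations and optional selling has an MMS allocation. We apply it, treating the leftover money as a good whose value equals its price, and we are done.

Otherwise some agent $i$ cannot do so, and $g\in S_i$. Apply (F2) with her remaining goods of $S_i$ sold. It follows that she has three goods of weight above $\frac35$. Any two of them are acceptable, so their complement is not. Thus each of the three is below $\frac45$, and her remaining total is below $\frac{12}5$. Hence $\xi_i>\frac35$. It follows that she is crowded and that $\mu_{\min}>\frac34\mu_i$.

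Let $j$ be the other remaining agent. If $g\notin S_j$, reset to zero her weights for the kept goods in the part of her partition that contained $g$. Her remaining total is still at least $2$. Give $i$ the two of her three goods that have least weight for $j$. If $j$ accepts the rest, we are done. Otherwise, each of the three goods is below $\frac45$ for $j$, and her remaining total is below $\frac{12}5$.

If $g\in S_j$, that total is at least $\frac{11}5$. Then any two of the three goods exceed $\frac75$ for $j$, so each exceeds $\frac35$. Also $\xi_j>\frac35$. So $j$ is crowded too, which Case 1 excludes.

Thus $g\notin S_j$, and any two of the three goods exceed $\frac65$ for $j$. All three have positive weight, and they cannot all be kept in her two intact parts. So one of them is in $S_j$. Sell that good instead, and give one of the other two to each agent. Agent $j$ can spare $\frac25\mu_j>\frac15\mu_i$ of the proceeds, which satisfies $i$.

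From now on all weights are below $\frac45$, and we allocate ranks.

**Case 3: some agent can partition the ranks into three acceptable sets.** Each of the other two agents accepts at least one of these sets. We are done unless both accept only the same set $X$. Call the other sets $Y$ and $Z$. Both agents value $X\cup Y$ and $X\cup Z$ above $\frac{11}5$. If one of them can split one of these unions into two acceptable sets, the other chooses first, and the divider takes the omitted set.

Suppose that this is impossible, and take one of the two agents who is not crowded. By (F2), each union contains three of her entries above $\frac35$. She has at most three such entries, so all lie in $X$. Let $U$ consist of two of them. Since $U$ is acceptable, neither $(X\cup Y)\setminus U$ nor $(X\cup Z)\setminus U$ is. The latter gives $a(Z)<\frac15$. Her total is then below $\frac85+\frac45+\frac15<3$, a contradiction.

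**Case 4: no agent can partition the ranks into three acceptable sets.** We first establish four properties of every agent.

*(i) $b>\frac3{10}$.* Otherwise, start from the three bins of her kept goods. Add goods of $S_i$ to the first two bins until they are acceptable. Each ends with value at most $\frac{11}{10}$, so the rest is acceptable too.

*(ii) $a_3+a_6<\frac45$, and hence $a_7<\frac25$.* Otherwise $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$ are acceptable.

*(iii) If $a_4+a_5\ge\frac45$, then $a_2+a_3+b\ge\frac85$.* The sets $\{2,3\}$ and $\{4,5\}$ are acceptable, so the remaining ranks are not. Thus $a_2+a_3+a_4+a_5>\frac{11}5$. In any packing of the first five goods, some two bins hold at least four of them, so (F1) gives $b\ge a_5$. This suffices if $a_4\le\frac35$. Otherwise (F1) gives $b\ge a_4>\frac35$, which also suffices.

*(iv) If $\min\{a_4+a_5,\ a_3+a_6\}\le\frac7{10}$, then $a_1+a_7<\frac{21}{20}$ and $a_1+2a_7<\frac{13}{10}$.* Both conclusions hold if $a_7\le\frac14$ or $a_1+a_7<\frac45$. Suppose that neither does. Then $\{1,7\}$ is acceptable, so no set of the other ranks has value in the interval $I=[\frac45,\frac75-a_7]$.

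Assume first that $a_4+a_5+a_6<\frac45$. Then $a_7\le a_6<\frac4{15}$, and $I$ has length above $\frac13$. Adding ranks $8,9,\dots$ to $\{4,5,6\}$ cannot jump over $I$, so it never reaches $\frac45$. Hence $a_2+a_3>\frac75-a_7>\frac{17}{15}$. Then $\frac{17}{30}+\frac14<a_2+a_6<\frac{16}{15}$, which puts $a_2+a_6$ in $I$, a contradiction.

Therefore $a_4+a_5+a_6>\frac75-a_7$, and so $a_4+a_5+2a_6>\frac75$. This makes both $a_4+a_5$ and $a_3+a_6$ exceed $\frac7{10}$, contrary to the hypothesis of (iv).

Now make a top sale and proceed as follows.

1. If someone accepts $\{4,5\}$, give it to her. Otherwise add ranks $7,8,\dots$ to it for as long as it stays unacceptable to everyone. If the least need for this bag, in actual money, is at most $p^*/2$, give the bag and that payment to the corresponding agent. If not, add the next rank and give the bag to an agent who accepts it.
2. Fill $\{3,6\}$ in the same way for the two remaining agents, using the unused ranks from $7$ onward. If the remaining money covers the least need, serve that agent. If not, add the next rank and give the bag to an agent who accepts it.
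3. Give the last agent everything left, including rank $2$.

If the filling in step 1 never stops, we finish differently. That bag, $\{3,6\}$ and $\{2\}$ are then all unacceptable to everyone. Each agent's three needs sum to at most $\frac{12}5-(3-a_1)<b$. A uniformly random assignment costs at most $p^*$ in expectation, so some assignment is affordable.

Otherwise, consider an agent who is not served in step 1. Suppose that she accepts $\{4,5\}$. Then step 1 uses no money. By (iii), the money suffices in step 2, and the payment is at most $\frac45-a_3$. If she is last, she gets at least $a_2+b-(\frac45-a_3)\ge\frac45$.

Suppose that she does not accept $\{4,5\}$. Let $e_j\ge0$ be the amount by which the bundle of step $j$, including money, exceeds $\frac45$ for her. It can be positive only if that step adds a final rank in place of a payment. In that event her need exceeded $b/2>\frac3{20}$, so (iv) applies, and $e_j\le a_7-\frac b2$. If both $e_j$ are positive, then step 1 used no money, and $e_2\le a_7-b$. In all cases,
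$$a_1+e_1+e_2\le\max\{\tfrac45,\ \tfrac{21}{20}-\tfrac b2,\ \tfrac{13}{10}-\tfrac{3b}2\}\le\tfrac35+b .$$

The bound on $a_1+e_1$ shows that she sees a value of at least $\frac85$ after step 1. Since $a_2<\frac45$, the money suffices if step 2 runs out of ranks. So that step can be carried out. If she is last, she receives at least
$$3-a_1+b-\tfrac85-e_1-e_2\ge\tfrac45 .$$
This proves Theorem 2. ∎

**Running time.** The only tests that are not clearly polynomial ask whether a set of ranks splits into two or three acceptable sets. In each such test, the total value is at least the number of parts. There are then at most two parts to fill before the last one, and the total exceeds $\frac45$ per part by at least $\frac15$ for each of them.

Call an entry large if it exceeds $\frac15$. Four large entries per part give a split immediately. Otherwise there are at most eleven large entries. Enumerate their assignments to the parts, and do the same for the $22$ next largest entries. Then fill the parts one at a time with the remaining entries.

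This is exact when no entries remain. When some do remain, it can waste at most one of them per part. To cover that case we need not decide the test exactly. The proof uses the nonexistence of a split only to rule out the explicit splits constructed in (F2), in Case 3 and in (i)–(iv). There are polynomially many of these, and each is computable in polynomial time. The algorithm tries them all, and proceeds as if no split exists when none succeeds.
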